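# A Short Convergence Proof for Approximate Dynamic Programming with Control-Dependent Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—This brief gives a short, self-contained proof of the convergence theorem of Jiang and Jiang for approximate dynamic programming (ADP) with additive and control-dependent noise. The hypotheses are theirs, including a stabilizing initial policy and a rank condition on the periodic exploration noise. If each noise level is held long enough, the algorithm reaches any given neighborhood of the optimal policy in finitely many steps, with probability as close to one as desired. The proof uses a moment of order slightly above two, a truncation, and continuity. It needs no robustness analysis of policy iteration, no ergodic theorem, and no stationary fourth moment. The same argument covers the repetition of a fixed noise period, under a nondegeneracy condition that holds at all but countably many time scales.**

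***Index Terms*—Approximate dynamic programming, control-dependent noise, convergence in probability, policy iteration.**

## I. Introduction

Policy iteration is a basic method of reinforcement learning [1]. It alternates between computing the cost of a policy and using that cost to choose a better policy. In approximate dynamic programming (ADP), the cost is estimated from measurements, so that a complete model is unnecessary. See [2] for a survey and [3] for deterministic continuous-time linear systems.

For linear systems with control-dependent noise, the model-based iteration is due to Kleinman [4]. Jiang and Jiang [5] proposed an online version that does not use the drift matrix. Their main result [5, Theorem 4] states that it comes arbitrarily close to the optimal policy with arbitrarily high probability. Their argument studies the conditional mean and covariance of the estimated cost. It then analyzes the perturbed iteration through two-sided quadratic cost bounds, a quadratic convergence estimate, and a Lyapunov descent argument.

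A later scheme that uses measurements of the noise appears in [6]. Inexact policy iteration has been analyzed through input-to-state stability in [7] and [8], as a perturbed Newton method in [9], and with explicit local constants in discrete time in [10]. The closest of these works is that of Pang and Jiang [8], who treat an off-policy algorithm for optimal stationary control. They prove local input-to-state stability, extend it to arbitrary stabilizing initial policies, and apply the ergodic theorem. They assume a positive definite state weight and a finite stationary fourth moment. Neither is assumed in [5].

The aim of this brief is to prove the theorem of [5] with less machinery, and two observations suffice. First, the number of iterations can be fixed before the amount of data. Continuity of one exact step then replaces the whole robustness analysis, whose conclusions about infinitely many perturbed steps are not needed. Second, mean-square stability already bounds a moment of some order above two, and this is enough to average out the noise.

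The individual tools are known. Induction over a fixed number of approximate steps is familiar in ADP, for example from [11]. Powers of a quadratic Lyapunov function are standard in stochastic stability [12], and Lemma 2 below is a weak form of the von Bahr–Esseen inequality [13]. The contribution is their combination into a short proof. All of these ingredients, and Kleinman's theorem, are proved here.

Section II formulates the problem and treats the exact iteration. Section III states the algorithm and proves the main result, Theorem 2, followed by a supplement on fixed noise periods. Section IV contains two examples, and Section V concludes.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. The space $\mathbb S^n$ of symmetric $n\times n$ matrices has dimension $l=n(n+1)/2$. A *policy* is the gain $K$ of a feedback $u=-Kx$.

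## II. Problem Formulation and Preliminaries

Consider the system

$$dx=(Ax+Bu)\,dt+Fu\,dv+D\,dw,\qquad x(0)=0, \tag{1}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $v\in\mathbb R$ and $w\in\mathbb R^n$ are independent standard Brownian motions with filtration $(\mathcal F_t)$. The matrix $A$ is unknown. The cost is the steady-state value of $\mathbb E[x^\top Qx+u^\top Ru]$. As in [5], $(A,B)$ is controllable, $D$ is nonsingular, $Q\ge0$, $R>0$, and $(A,Q^{1/2})$ is observable. Put

$$A_K=A-BK,\qquad Q_K=Q+K^\top RK,$$

$$L_K(P)=A_K^\top P+PA_K+K^\top F^\top PFK,\qquad g(P)=(R+F^\top PF)^{-1}B^\top P.$$

Following [4] and [5], we assume that the equations

$$L_K(P)+Q_K=0,\qquad K=g(P) \tag{2}$$

have exactly one solution $(P^*,K^*)$ with $P^*>0$. The policy $K^*$ is the optimal one.

*Definition 1:* A policy $K$ is *stabilizing* if all eigenvalues of $L_K$, acting on $\mathbb R^{n\times n}$, have negative real part.

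This agrees with [5], since the adjoint $L_K^*$ has the matrix $I\otimes A_K+A_K\otimes I+FK\otimes FK$.

Let $Y$ solve $dY=A_KY\,dt-FKY\,dv$ with $Y(0)=I$. Itô's formula gives

$$e^{tL_K}(S)=\mathbb E[Y(t)^\top SY(t)], \tag{3}$$

so $e^{tL_K}$ preserves positive semidefiniteness for $t\ge0$. The stabilizing policies form an open set, on which the cost matrix

$$P(K):=-L_K^{-1}(Q_K)=\int_0^\infty e^{tL_K}(Q_K)\,dt\ge0$$

is a continuous function of $K$.

*Theorem 1 (Kleinman [4]):* Let $K_0$ be stabilizing, and set $P_k=P(K_k)$ and $K_{k+1}=g(P_k)$. Then $K^*$ and all $K_k$ are stabilizing, and $K_k\to K^*$.

*Proof:* We use the classical monotonicity argument. First we show that, for any $K$ and any $P\ge0$,

$$L_K(P)+Q_K\le0\quad\Longrightarrow\quad K\text{ is stabilizing and }0<P(K)\le P. \tag{4}$$

Let $G=\int_0^1e^{tL_K}(Q_K)\,dt$. If $z^\top Gz=0$, then (3) gives $KY(t)z=0$ and $Q^{1/2}Y(t)z=0$ on $[0,1]$ almost surely. Hence $Y(t)z=e^{At}z$ there, and observability forces $z=0$. Thus $G>0$.

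Applying $e^{tL_K}$ to the hypothesis of (4) and integrating yields

$$\sum_{i\ge0}\mathbb E[Y(i)^\top GY(i)]=\int_0^\infty e^{tL_K}(Q_K)\,dt\le P.$$

So $\mathbb E\|Y(i)\|^2\to0$, and $e^{iL_K}\to0$ by (3). Therefore $K$ is stabilizing and $G\le P(K)\le P$, proving (4).

For $P\ge0$ and $K'=g(P)$, completing the square gives

$$L_K(P)+Q_K=L_{K'}(P)+Q_{K'}+(K-K')^\top(R+F^\top PF)(K-K').$$

Taking $(P,K)=(P_k,K_k)$ and using (4), we find inductively that $K_{k+1}$ is stabilizing and $0<P_{k+1}\le P_k$. Hence $P_k$ converges to some $P_\infty\ge0$, and $K_k\to K_\infty=g(P_\infty)$. The limit pair solves (2). By (4), $K_\infty$ is stabilizing and $P_\infty>0$, so the pair is $(P^*,K^*)$. ∎

## III. Convergence of ADP for Optimal Stationary Control

During learning, $D$ is replaced by a piecewise constant function $D(t)$ of period $T$. The two assumptions of [5] are as follows.

*Assumption 1:* There are times $0\le t_0<\dots<t_l\le T$ such that $D(t)=D_j$ on $(t_{j-1},t_j]$ for $j=1,\dots,l$.

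*Assumption 2:* The matrices $W_j=D_jD_j^\top$, $j=1,\dots,l$, form a basis of $\mathbb S^n$.

We call $(t_0,\dots,t_l,T)$ the *schedule*. The interval $(t_{j-1},t_j]$ and its translates by multiples of $T$ are the *windows of type $j$*. Their length is $h_j=t_j-t_{j-1}$. When the schedule is varied, the matrices $D_j$ and a bound $\bar D\ge\sup_t\|D(t)\|$ stay fixed. Write $q(t)=x(t)x(t)^\top$.

---

**Algorithm** (stochastic policy iteration of [5])

Choose a stabilizing $\hat K_0=K_0$ and an integer $M\ge1$, and set $s_0=0$. For $k=0,1,\dots$:

1. Apply $u=-\hat K_kx$ from time $s_k$. After $\mu$ periods, form for $j=1,\dots,l$

$$\Phi_j=W_j+\frac1{\mu h_j}\sum_{i=0}^{\mu-1}\big[q(s_k+iT+t_{j-1})-q(s_k+iT+t_j)\big],$$

$$V_j=\frac1{\mu h_j}\sum_{i=0}^{\mu-1}\int_{s_k+iT+t_{j-1}}^{s_k+iT+t_j}(x^\top Qx+u^\top Ru)\,dt.$$

2. Let $m_k$ be the first $\mu\ge M$ for which $\Phi_1,\dots,\Phi_l$ are linearly independent. With these data, find $\hat P_k\in\mathbb S^n$ from

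$$\langle\hat P_k,\Phi_j\rangle=V_j,\qquad j=1,\dots,l. \tag{5}$$

3. Set $\hat K_{k+1}=g(\hat P_k)$ and $s_{k+1}=s_k+m_kT$.

---

*Remark 1:* The algorithm of [5] is the case $M=1$. Equation (5) is its system $(Z+m_kU)\operatorname{vec}(\hat P_k)=V$, with row $j$ divided by $m_kh_j$.

The result [5, Theorem 4] asserts that there exist $N$ and $\Delta t$ for which $\mathbb P[\|\hat K_N-K^*\|<\epsilon]>p$. The quantity $\Delta t$ is introduced there as the length of an interval on which $D(t)$ is constant. Since the data determine $m_k$, the user sets the time between updates through the schedule. Theorem 2 below, with $M=1$, is this assertion. Two lemmas of [5] instead let $m_k$ grow. We include the parameter $M$ to treat that variant as well, in Theorem 3.

The first lemma gains a little integrability from mean-square stability.

*Lemma 1:* Let $\mathcal K$ be a compact set of stabilizing policies. There are $r\in(1,2]$ and $C$, independent of the schedule, with the following property. If $K\in\mathcal K$ is $\mathcal F_s$-measurable and $u=-Kx$ on $[s,t]$, then

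$$\mathbb E\|x(t)\|^{2r}\le C\big(1+\mathbb E\|x(s)\|^{2r}\big).$$

*Proof:* Let $S=-L_K^{-1}(I)=\int_0^\infty e^{\tau L_K}(I)\,d\tau$. This matrix is positive definite and continuous in $K$, so $S$ and $S^{-1}$ are bounded on $\mathcal K$. By Itô's formula, $H=1+x^\top Sx$ has drift

$$\langle S,DD^\top\rangle-\|x\|^2\le b-2aH$$

and quadratic variation rate

$$4(x^\top SFKx)^2+4\|D^\top Sx\|^2\le cH^2.$$

Here $a,b,c>0$ depend only on the system, $\mathcal K$, and $\bar D$.

Choose $r\in(1,2]$ with $(r-1)c\le2a$. The drift of $H^r$ is then at most

$$rH^{r-1}(b-2aH)+\tfrac12r(r-1)cH^r\le rH^{r-1}(b-aH)\le b'-aH^r$$

for a constant $b'$. Thus $e^{a\tau}(H(\tau)^r-b'/a)$ is a local supermartingale that is bounded below on $[s,t]$. Localization and Fatou's lemma give $\mathbb EH(t)^r\le\mathbb EH(s)^r+b'/a$, and the claim follows. ∎

The second lemma shows that this much integrability suffices for averaging.

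*Lemma 2:* Let $\xi_1,\dots,\xi_\nu$ be scalar or matrix martingale differences with $\mathbb E\|\xi_i\|^r\le c$, where $1<r\le2$. Then

$$\mathbb E\|\xi_1+\dots+\xi_\nu\|\le(\sqrt c+2c)\,\nu^{1/r}.$$

*Proof:* Split $\xi_i$ into its parts on $\{\|\xi_i\|\le\lambda\}$ and $\{\|\xi_i\|>\lambda\}$. Subtract from each part its conditional mean given the past. These two means add up to zero. The centered small parts are orthogonal, so their sum has $L^2$ norm at most $(\nu c\lambda^{2-r})^{1/2}$. The sum of the centered large parts has $L^1$ norm at most $2\nu c\lambda^{1-r}$. Take $\lambda=\nu^{1/r}$. ∎

We can now prove the main result.

*Theorem 2:* Let the hypotheses of Section II and Assumptions 1 and 2 hold, and let $K_0$ be stabilizing. For every $p\in(0,1)$ and $\epsilon>0$, there are an integer $N>0$ and a constant $\Delta t>0$ with the following property. For every schedule with $\min_jh_j\ge\Delta t$ and every $M\ge1$, with probability greater than $p$:

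1. the first $N$ iterations are well defined and have $m_k=M$;
2. $\hat K_0,\dots,\hat K_N$ are stabilizing;
3. $\|\hat K_N-K^*\|<\epsilon$.

*Proof:* By Theorem 1, fix $N\ge1$ with $\|K_N-K^*\|<\epsilon/2$. Let $\mathcal K$ be a compact set of stabilizing policies whose interior contains $K_0,\dots,K_N$.

*Step 1: Localization.* For the analysis only, let every iteration last exactly $M$ periods, and *reset* $\hat K_{k+1}$ to $K_0$ whenever the update is undefined or lies outside $\mathcal K$. This process agrees with the algorithm until its first reset. It therefore suffices to show that, with probability greater than $p$, it has no reset in $N$ iterations and $\|\hat K_N-K_N\|<\epsilon/2$.

All its policies lie in $\mathcal K$. Applying Lemma 1 to the $N$ iterations in turn gives

$$\sup_{t\le NMT}\mathbb E\|x(t)\|^{2r}\le C. \tag{6}$$

In this proof, $C$ denotes constants independent of the schedule and of $M$.

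*Step 2: One evaluation.* Fix $k<N$. The definition of $\Phi_j$ and (6) give

$$\mathbb E\|\Phi_j-W_j\|\le C/h_j. \tag{7}$$

Let $K=\hat K_k$ and $P=P(K)$. Both are bounded and $\mathcal F_{s_k}$-measurable. For an interval $(s,t]$ inside a window of type $j$ of this iteration, put

$$\xi(s,t)=\langle P,\,q(s)-q(t)+(t-s)W_j\rangle-\int_s^tx^\top Q_Kx\,d\tau. \tag{8}$$

Since $L_K(P)=-Q_K$, Itô's formula gives

$$\xi(s,t)=2\int_s^tx^\top P\,(FKx\,dv-D_j\,dw). \tag{9}$$

The state solves a linear equation with bounded coefficients, so all its moments are bounded on each finite time interval. Hence $\mathbb E[\xi(s,t)\mid\mathcal F_s]=0$. Moreover, (6) and (8) give $\mathbb E|\xi(s,t)|^r\le C$ whenever $t-s\le1$.

Cut the $M$ windows of type $j$ into $M\lceil h_j\rceil$ intervals of length at most one. The corresponding variables (8) are martingale differences. Their sum is $Mh_je_j$, where

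$$e_j=\langle P(\hat K_k),\Phi_j\rangle-V_j.$$

Lemma 2 now yields

$$\mathbb E|e_j|\le C\,\frac{(M\lceil h_j\rceil)^{1/r}}{Mh_j}. \tag{10}$$

*Step 3: Induction.* Take any sequence of schedules and integers $M$ along which $\min_jh_j\to\infty$. All limits of random variables are in probability. We show by induction that $\hat K_k\to K_k$, the case $k=0$ being trivial.

Suppose this holds for some $k<N$. By (7) and Assumption 2, the linear map $\Phi:S\mapsto(\langle S,\Phi_j\rangle)_{j=1}^l$ on $\mathbb S^n$ converges to an invertible deterministic map. By (10), $e=(e_j)_{j=1}^l\to0$. Thus (5) has a unique solution with probability tending to one, and

$$\hat P_k=P(\hat K_k)-\Phi^{-1}e\to P(K_k)=P_k.$$

Since $R+F^\top P_kF>0$, the map $g$ is defined and continuous near $P_k$. So $g(\hat P_k)\to K_{k+1}$, which is an interior point of $\mathcal K$. The probability of a reset at this iteration therefore tends to zero, and $\hat K_{k+1}\to K_{k+1}$.

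Consequently, the event described in Step 1 has probability tending to one along every such sequence. The required $\Delta t$ exists. ∎

*Remark 2:* No lemma of [5] has been used. In particular, we do not condition on the whole trajectory as in [5, (14)]. The noise term is determined by the trajectory, as (8) shows, so that conditioning does not center it. We also need no independence between iterations.

The proof of the main theorem is now complete. As a supplement, we keep the schedule fixed and let $M$ grow. Extend $D(t)$ periodically to $\mathbb R$, and put $W(t)=D(t)D(t)^\top$. For stabilizing $K$, the covariance equation $\dot X=L_K^*(X)+W(t)$ has the unique $T$-periodic solution

$$X_K(t)=\int_0^\infty e^{sL_K^*}(W(t-s))\,ds=(I-e^{TL_K^*})^{-1}\int_0^Te^{sL_K^*}(W(t-s))\,ds, \tag{11}$$

which is continuous in $K$. Define

$$\bar\Phi_j(K)=W_j+\frac{X_K(t_{j-1})-X_K(t_j)}{h_j}.$$

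Call the schedule *nondegenerate* if $\bar\Phi_1(K_k),\dots,\bar\Phi_l(K_k)$ are linearly independent for every exact iterate $K_k$.

*Theorem 3:* Under the hypotheses of Theorem 2, the following hold.

1. For a fixed nondegenerate schedule and any $p\in(0,1)$ and $\epsilon>0$, there are $N$ and $M_0$ such that, for every $M\ge M_0$, the three conclusions of Theorem 2 hold with probability greater than $p$.
2. There is $h_0$, independent of $p$ and $\epsilon$, such that every schedule with $\min_jh_j\ge h_0$ is nondegenerate.
3. For any schedule, replacing $D(t)$ by $D(t/\theta)$ gives a nondegenerate schedule for all but countably many $\theta>0$.

*Proof:* 1) Keep Steps 1 and 2 above. The bound (10) tends to zero as $M\to\infty$. Step 3 will therefore apply once we show that $\Phi_j-\bar\Phi_j(\hat K_k)\to0$.

Let $K=\hat K_k$, $\Lambda=e^{TL_K^*}$, and $t\in\{t_0,\dots,t_l\}$. Put $E_i=q(s_k+iT+t)-X_K(t)$ for $0\le i<M$. Conditional second moments obey the covariance equation, so the matrices $E_i-\Lambda E_{i-1}$ are martingale differences. They are bounded in $L^r$ by (6). Also,

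$$(I-\Lambda)\sum_{i=0}^{M-1}E_i=E_0-\Lambda E_{M-1}+\sum_{i=1}^{M-1}(E_i-\Lambda E_{i-1}).$$

Since $(I-\Lambda)^{-1}$ is bounded on $\mathcal K$, Lemma 2 gives

$$\mathbb E\|\Phi_j-\bar\Phi_j(\hat K_k)\|=O(M^{1/r-1}). \tag{12}$$

2\) By (11), $0\le X_K(t)\le-\bar D^2(L_K^*)^{-1}(I)$. The right side is bounded on the compact set $\{K_0,K_1,\dots\}\cup\{K^*\}$ of stabilizing policies. Hence $\bar\Phi_j(K_k)=W_j+O(1/h_j)$, uniformly in $k$ and the schedule. Assumption 2 gives the claim.

3\) After rescaling, the periodic solution at time $\theta t$ is

$$\theta\,(I-e^{\theta TL_K^*})^{-1}\int_0^Te^{\theta sL_K^*}(W(t-s))\,ds.$$

For each $k$, the determinant of the family $(\bar\Phi_j(K_k))_j$ in a basis of $\mathbb S^n$ is thus real analytic in $\theta>0$. By part 2, it is nonzero for large $\theta$, so its zeros are isolated. The union of these zero sets over $k$ is countable. ∎

## IV. Examples

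The first example explains why Lemma 1 uses a moment close to two.

*Example 1:* Take $n=m=1$, $A=0$, $B=F=D=1$, $Q=9$, and $R=4$. Then $P^*=12$ and $K^*=3/4$. Under the optimal policy,

$$\frac d{dt}\mathbb Ex^2=-\frac{15}{16}\,\mathbb Ex^2+1,\qquad \frac d{dt}\mathbb Ex^4=\frac38\,\mathbb Ex^4+6\,\mathbb Ex^2.$$

The fourth moment grows exponentially, and so does the variance of the noise term (9). Chebyshev's inequality applied to that term therefore cannot prove Theorem 2 under the stated hypotheses.

The second example shows that Assumption 2 alone does not make policy evaluation consistent when a fixed period is repeated.

*Example 2:* Take $n=m=2$, $F=0$, $B=Q=R=I$, $t_j=j$, $T=3$, and

$$A=\frac\pi3\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad K_0=aI,\quad a>0.$$

Describe $X\in\mathbb S^2$ by its trace and by $z(X)=X_{11}-X_{22}+2\mathrm iX_{12}$. The operator $L_{K_0}^*$ multiplies the trace by $-2a$ and multiplies $z$ by $\lambda=-2a+2\pi\mathrm i/3$.

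Give the $W_j$ a common trace $\tau$. The matrices $\bar\Phi_j=\bar\Phi_j(K_0)$ then have trace $\tau$ as well. The numbers $z_j=z(X_{K_0}(j))$ satisfy

$$z_j=e^\lambda z_{j-1}+\frac{e^\lambda-1}{\lambda}\,z(W_j).$$

Hence an input $z(W_j)=\sigma^j$ with $\sigma^3=1$ produces $z(\bar\Phi_j)=\gamma(\sigma)\sigma^j$, where

$$\gamma(\sigma)=1-\frac{(\sigma-1)(e^\lambda-1)}{\lambda(\sigma-e^\lambda)}.$$

Let $\rho=e^{2\pi\mathrm i/3}$. As $a\downarrow0$, $|\gamma(\rho)|\to\infty$ while $\gamma(\bar\rho)$ stays bounded. Fix $a$ with $|\gamma(\rho)|>|\gamma(\bar\rho)|$, and choose

$$z(W_j)=\gamma(\bar\rho)\rho^j+\gamma(\rho)\bar\rho^{\,j}.$$

These three points are the image of an equilateral triangle under an invertible real-linear map, so they are not collinear. For large $\tau$, the $W_j$ are therefore positive definite and satisfy Assumption 2. Set $D_j=W_j^{1/2}$. By linearity,

$$z(\bar\Phi_j)=2\gamma(\rho)\gamma(\bar\rho)\cos(2\pi j/3),$$

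so $\bar\Phi_1=\bar\Phi_2$.

Consider the data from the first $M$ periods. The state is Gaussian with bounded covariance, so (12) holds with $r=2$ and gives $\mathbb E\|\Phi_1-\Phi_2\|=O(M^{-1/2})$. Any solution of (5) satisfies

$$e_1-e_2=\langle P_0-\hat P_0,\Phi_1-\Phi_2\rangle.$$

If such solutions converged to $P_0$ in probability, then $\sqrt M(e_1-e_2)$ would tend to zero in probability.

By (9) and the Burkholder–Davis–Gundy inequality, this variable has a bounded fourth moment, so its second moment would tend to zero too. However, $P_0>0$, the $D_j$ are nonsingular, and $\mathbb E\|x(t)\|^2\to\tau/(2a)>0$. Itô's isometry thus bounds that second moment away from zero, a contradiction.

For degenerate fixed schedules such as this one, we make no claim about $\hat K_N$ as $M\to\infty$. Theorem 2 applies to the same system and the same $D_j$ once the windows are lengthened.

## V. Conclusion

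The convergence theorem of [5] has been proved under its original hypotheses from a moment bound, a truncation, and a finite induction. The argument also shows that, for sufficiently long windows, all policies used during learning are stabilizing with high probability. It extends to the repetition of any fixed nondegenerate schedule. Since the proof relies on continuity, it gives no explicit value of $\Delta t$. Finding a sharp value when the stationary fourth moment is infinite is a natural next question.

## References

[1] R. S. Sutton and A. G. Barto, *Reinforcement Learning: An Introduction*. Cambridge, MA: MIT Press, 1998.

[2] F. L. Lewis and D. Vrabie, "Reinforcement learning and adaptive dynamic programming for feedback control," *IEEE Circuits Syst. Mag.*, vol. 9, no. 3, pp. 32–50, 2009.

[3] D. Vrabie, O. Pastravanu, M. Abu-Khalaf, and F. L. Lewis, "Adaptive optimal control for continuous-time linear systems based on policy iteration," *Automatica*, vol. 45, no. 2, pp. 477–484, 2009.

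[4] D. Kleinman, "Optimal stationary control of linear systems with control-dependent noise," *IEEE Trans. Autom. Control*, vol. 14, no. 6, pp. 673–677, 1969.

[5] Y. Jiang and Z.-P. Jiang, "Approximate dynamic programming for optimal stationary control with control-dependent noise," *IEEE Trans. Neural Netw.*, vol. 22, no. 12, pp. 2392–2398, 2011.

[6] T. Bian, Y. Jiang, and Z.-P. Jiang, "Adaptive dynamic programming for stochastic systems with state and control dependent noise," *IEEE Trans. Autom. Control*, vol. 61, no. 12, pp. 4170–4175, 2016.

[7] B. Pang, T. Bian, and Z.-P. Jiang, "Robust policy iteration for continuous-time linear quadratic regulation," arXiv:2005.09528, 2020.

[8] B. Pang and Z.-P. Jiang, "Reinforcement learning for adaptive optimal stationary control of linear stochastic systems," arXiv:2107.07788, 2021.

[9] W. Cao, A. Capone, S. Hirche, and W. Pan, "Analyzing the impact of computation in adaptive dynamic programming for stochastic LQR problem," arXiv:2402.09575, 2024.

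[10] C. Rodríguez, V. Sosa, and J. Becerril, "Inexact policy iteration for the undiscounted LQR: Explicit constants, error floors, and a certified value-to-policy switching rule," arXiv:2612.16097, 2026.

[11] Y. Jiang and Z.-P. Jiang, "Robust adaptive dynamic programming for optimal nonlinear control design," arXiv:1303.2247, 2013.

[12] R. Khasminskii, *Stochastic Stability of Differential Equations*, 2nd ed. Berlin, Germany: Springer, 2012.

[13] B. von Bahr and C.-G. Esseen, "Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$," *Ann. Math. Statist.*, vol. 36, no. 1, pp. 299–303, 1965.
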